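# Can Markets Find Coordinating Prices?

Claude

*Autonomous unpublished manuscript*

### Exact Tâtonnement in Polylogarithmic Time for Sparse, Randomly Perturbed Substitutes Markets

A generic market with indivisible goods and gross substitutes buyers has prices that coordinate it perfectly: each buyer has exactly one favorite bundle, and these bundles clear the market. We show that a sparse, randomly perturbed market can find such prices quickly and without a coordinator. The process is tâtonnement: each seller moves her own price according to her own excess demand, using step sizes and a small temporary markdown that are scheduled in advance. Consider any gross substitutes market with $k$ goods in which each buyer is interested in at most $\Delta$ goods and each good interests at most $\Delta$ buyers. We give two results. First, suppose that $\Delta$ is fixed and that bounded values for individual goods receive independent Gaussian noise of any fixed positive variance. Then, with high probability, tâtonnement comes to rest at *exactly* coordinating prices within $O(\log^6 k)$ rounds. Second, if values, supplies and reserve prices all receive a suitable perturbation of size $\sigma$, the bound is $\mathrm{poly}(\Delta/\sigma)\log^6 k$ for every $\Delta$. With genericity alone, every local protocol needs $\Omega(k)$ rounds. Our main step is to show that these perturbations break the graph of indifferences at the minimal Walrasian prices into trees of polylogarithmic size, whatever the underlying network.

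Additional Key Words and Phrases: Walrasian equilibrium, tâtonnement, gross substitutes, swap graph, smoothed analysis

> *"The whole acts as one market, not because any of its members survey the whole field, but because their limited individual fields of vision sufficiently overlap..."*
>
> — Friedrich A. Hayek, The Use of Knowledge in Society

## 1. INTRODUCTION

The case for prices rests on two claims. One is that good prices let buyers act independently. The other is that nobody needs to know the whole market in order to find them.

Hsu et al. [2016] examine the first claim for indivisible goods. Minimal Walrasian prices leave some buyers indifferent, and they show that for generic matroid-based valuations this causes overdemand at most one. Other Walrasian prices may leave nobody indifferent. Hsu et al. set those prices aside because of the second claim: it is unclear how a market would reach them without a fully informed coordinator.

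We show that the oldest model of price adjustment reaches them. In each round, sellers post prices and buyers name their favorite bundles. Each seller then raises or lowers her price according to the excess demand for her own good. She never sees a valuation or the demand for another good.

Our main result (Theorem 2.4) concerns gross substitutes markets with $k$ goods whose network of buyers and goods has maximum degree $\Delta$. The network and the buyers' substitution patterns may be chosen adversarially. With probability $1-\delta$, tâtonnement stops at prices with no indifferences, no overdemand and exactly optimal welfare, within the following number of rounds.

- **Noise in tastes alone:** $C\log^6(k/\delta)$. The values for individual goods must be independent, have regular densities, and be negative with probability bounded away from zero. Gaussian noise on bounded values qualifies. The constant $C$ depends only on $\Delta$ and the noise, but it can be very large.
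- **Noise of size $\sigma$ in tastes, supplies and reserve prices:** $\mathrm{poly}(\Delta/\sigma)\log^6(k/\delta)$. This is a smoothed bound in the spirit of Spielman and Teng [2004].

Buyers are assumed to report their demand truthfully. Sellers share a clock and know $k$, $\Delta$, $\delta$ and the noise parameter. For unit demand buyers, the result gives a distributed algorithm for *exact* maximum-weight matching on every bounded-degree bipartite graph with such random weights.

Some randomness is needed. On generic markets, any protocol that communicates along the network needs $\Omega(k)$ rounds in the worst case. Even with noise in tastes it needs $\Omega(\log k)$ (Section 3).

The proof is built on the *swap graph* of Hsu et al., which records the indifferences at the minimal prices. Generically this graph is a forest (Section 4). The prices in a tree must rise together, and a single unit of excess demand may be all that pushes them. The speed of tâtonnement is therefore governed by the *sizes* of the trees, about which genericity says nothing.

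In Section 5 we show that all trees are small. Each good has one parent but may have many children, so descendants are much harder to count than ancestors. We turn descendants into ancestors by reversing a chain of swaps, at a cost in probability that does not depend on the length of the chain. In Section 6 we show that small trees make tâtonnement converge geometrically at all goods at once, and then stop.

**Related work.** Cohen-Addad et al. [2016] and Paes Leme and Wong [2017] show that coordinating prices exist for gross substitutes whenever the optimal allocation is unique, and they compute such prices centrally. Paes Leme and Wong also find Walrasian prices with $\tilde O(k)$ aggregate demand queries, by a centralized cutting plane method. The classical auctions [Kelso and Crawford 1982; Demange et al. 1986; Gul and Stacchetti 2000; Ausubel 2006] have pseudopolynomial guarantees. The exact ones among them generally use an auctioneer to select a set of prices to move.

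The closest result we know is due to Bayati et al. [2015]. They show that a local bargaining process finds a maximum-weight bipartite matching in polynomial time after a small random perturbation. Brunsch et al. [2013] give polynomial smoothed bounds for belief propagation. These results need less noise than ours, but their bounds are polynomial in the size of the market, and their messages are specific to each pair of agents. Decentralized dynamics in trading networks are studied by Lock et al. [2024] and Finster et al. [2026]. For divisible goods, Cole and Fleischer [2008] prove fast convergence of tâtonnement under elasticity bounds, which our step-function demands do not satisfy. We know of no earlier polylogarithmic bound for reaching an exact equilibrium with indivisible goods on arbitrary sparse networks.

A related literature studies correlation decay for randomly weighted matchings. It covers sparse random graphs [Gamarnik et al. 2006; Kang and Liu 2026] and, for exponential weights, bounded-degree graphs that are locally tree-like or have degree at most three [Lam and Sen 2025]. It does not address price dynamics, and its assumptions on the weights differ from ours.

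We borrow several tools: the isolation argument of Mulmuley et al. [1987], the tree-graph moment method of Aizenman and Newman [1984], geometrically decreasing subgradient steps [Goffin 1977], and the perceptron argument [Novikoff 1962]. Comparing probabilities through local modifications is also a standard device in percolation theory.

## 2. MODEL

There are $k\ge2$ goods. Buyer $i$ is interested in a set $N_i$ of at most $\Delta$ goods and buys at most one unit of each. A pair $(i,g)$ with $g\in N_i$ is an *edge*, and each good lies on at most $\Delta$ edges. Good $g$ has supply $s_g\in\{0,\dots,\Delta\}$, since further units could never be sold. It also has a *reserve price* $r_g\ge0$, which is its seller's value for an unsold unit.

Buyer $i$ values a bundle $B\subseteq N_i$ at
$$v_i(B)=\sum_{g\in B}w_{ig}-c_i(B).$$
The *weight* $w_{ig}$ is her value for $g$ alone. The discount $c_i(B)\in[0,\infty]$ is deterministic and vanishes when $|B|\le1$. For example, a unit demand buyer has $c_i(B)=\infty$ for $|B|\ge2$. At prices $p$, a buyer *demands* the bundles that maximize her utility $v_i(B)-p(B)$. Here and below, $p(B)=\sum_{g\in B}p_g$.

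Let $\bot$ be a null good with weight and price zero. Adding or removing it leaves a bundle unchanged. We assume that valuations are *gross substitutes*, in the equivalent exchange form [Fujishige and Yang 2003]: for all bundles $A,B$ and all $g\in A\setminus B$, some $h\in(B\setminus A)\cup\{\bot\}$ satisfies
$$v_i(A)+v_i(B)\le v_i(A-g+h)+v_i(B+g-h).\tag{1}$$
This property depends only on $c_i$, and it also holds for utilities.

An allocation $\mu$ gives each buyer a bundle $\mu_i$ of finite value and respects supplies. Its welfare is the buyers' total value plus the reserve value of the unsold units. We write $W(s)$ for the optimal welfare. Prices $p\ge r$ are *Walrasian*, and *support* $\mu$, if each $\mu_i$ is demanded and $p_g=r_g$ whenever $g$ has an unsold unit.

We use three facts. The first is (1) with $B=\emptyset$. The others are standard [Gul and Stacchetti 1999; Murota 2003, Chapters 6 and 11].

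- **(F1)** If $g$ belongs to a bundle demanded by $i$, then $w_{ig}\ge p_g$.
- **(F2)** At any real prices, a bundle of finite value is demanded if and only if no single addition, removal or swap increases its utility.
- **(F3)** Walrasian prices exist, and each Walrasian price vector supports exactly the optimal allocations. There is a least Walrasian price vector $p^*$, given by $p^*_g=W(s+e_g)-W(s)$, where $e_g$ is the $g$th unit vector.

*Definition 2.1 (Coordinating prices).* Walrasian prices are *coordinating* if every buyer demands exactly one bundle.

We consider two kinds of perturbation. In both, the weights are independent, and $w_{ig}$ has density $f_{ig}$ and distribution function $F_{ig}$.

*Definition 2.2 (Taste noise with parameter $K\ge1$).* Supplies are fixed and positive, and reserve prices are zero. Every edge satisfies
$$F_{ig}(0)\ge 1/K,\qquad f_{ig}(x)\le Ke^{-|x|}\ \text{ for all }x,\qquad f_{ig}(x')\le Kf_{ig}(x)\ \text{ for }0\le x\le x'.$$

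For example, take any gross substitutes market with weights in $[0,1]$ and add independent centered Gaussians of a fixed positive variance to the weights. Then $K$ depends only on the variance.

*Definition 2.3 (Market noise with parameter $0<\sigma\le1/2$).* All weights, reserve prices and supplies are independent, and:

- $w_{ig}\le1$ and $\sigma f_{ig}\le F_{ig}$;
- $r_g\in[0,1]$, and the law of $r_g$ is at least $\sigma$ times Lebesgue measure on $[0,1]$;
- $\Pr[s_g=t']\ge\sigma\Pr[s_g=t]$ for all $t,t'\in\{0,\dots,\Delta\}$ with $|t-t'|=1$.

For example, take any gross substitutes market with weights and reserve prices in $[0,1]$ and supplies $\bar s_g$. Subtract an exponential variable of mean $\sigma$ from each weight. Redraw each reserve price uniformly with probability $\sigma$. Finally, let $\Pr[s_g=t]$ be proportional to $\sigma^{|t-\bar s_g|}$, so that each supply changes with probability $O(\sigma)$.

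*Tâtonnement* starts at $p=r$. In round $t$, each buyer names a demanded bundle. If $x_g$ buyers ask for $g$, its seller sets
$$p_g\leftarrow\max\{r_g,\ p_g+\varepsilon_t(x_g-s_g-\beta_t)\}.\tag{2}$$
The *schedule* of step sizes $\varepsilon_t$ and markdowns $\beta_t$ is fixed in advance.

**THEOREM 2.4.** *Consider a gross substitutes market of maximum degree $\Delta$ under taste noise or market noise, and let $0<\delta\le1/2$. There is a schedule, depending only on $k$, $\Delta$, $\delta$ and the noise parameter, such that with probability at least $1-\delta$ tâtonnement reaches coordinating prices and remains there. The number of rounds is at most*

*(a) $C(K,\Delta)\log^6(k/\delta)$ under taste noise, where $C(K,\Delta)=(2K\Delta)^{O(\Delta^3)}$;*

*(b) $O(\Delta^{14}\sigma^{-24}\log^6(k/\delta))$ under market noise.*

We have not optimized the exponents.

## 3. LOWER BOUNDS

In a *local protocol*, each participant initially knows the network and her own data. In each round, sellers send arbitrary messages to their interested buyers, who reply. At the end each buyer names a bundle. The protocol succeeds if these bundles form an optimal allocation. Following Hsu et al., we call unit demand weights *generic* if they are linearly independent over $\{-1,0,1\}$.

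**LEMMA 3.1.** *Even with unit demand buyers and $\Delta=2$, a local protocol with success probability at least $2/3$ needs, in the worst case, $\Omega(k)$ rounds on generic markets, $\Omega(\log k)$ rounds under taste noise with $K=2$, and $\Omega(\min\{k,1/\sigma\})$ rounds under market noise.*

*Proof.* Take goods $1,\dots,\ell$ with unit supply and zero reserve, and buyers $0,\dots,\ell$. Buyer $j$ is interested in goods $j$ and $j+1$, where these exist. Let $S_j=\sum_{t=1}^j(w_{t,t+1}-w_{t,t})$, and suppose that
$$w_{0,1}\in[0.3,0.4],\qquad w_{j,j}\in[0.6,0.7]\ \text{ and }\ |S_j|\le0.05\quad(1\le j<\ell).\tag{3}$$
Consider the prices $p_{j+1}=w_{0,1}+S_j\in[0.25,0.45]$. Buyer $0$ is indifferent about buying, and each buyer $1,\dots,\ell-1$ demands either of her two goods. If $w_{\ell,\ell}<0.25$, these prices support the allocation that leaves out buyer $\ell$. If $w_{\ell,\ell}>0.45$, they support the one that leaves out buyer $0$.

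For generic weights the optimum is unique. With fewer than $\ell$ rounds, buyer $0$ cannot distinguish the two cases. Taking $\ell=k$ proves the first claim.

For the second, use $\lfloor k/\ell\rfloor$ disjoint copies with $\ell=\lfloor(\ln k)/12\rfloor$ and weights uniform on $[-1,1]$. Revealing the weights in order shows that (3) has probability at least $20^{-2\ell}\ge k^{-1/2}$. Given (3), buyer $0$ errs with probability at least $1/4$. Once the protocol's coins are fixed the copies are independent, so some copy fails with probability tending to one.

For the third, start from $w_{0,1}=0.35$, $w_{\ell,\ell}\in\{0.1,0.6\}$, and all other weights $0.65$. Apply the example perturbation after Definition 2.3. If $\ell\sigma$ is below a small constant, then with probability at least $0.9$ no supply or reserve changes and the weights move by less than $0.05$ in total. Buyer $0$ must again distinguish the two cases. ∎

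## 4. THE SWAP FOREST

We adapt the swap graph of Hsu et al. [2016]. Fix an allocation $\mu$ and prices $p$. The nodes are the goods and $\bot$, and there are two kinds of arcs.

- For each buyer $i$, each $h\in\mu_i\cup\{\bot\}$ and each $g\in(N_i\setminus\mu_i)\cup\{\bot\}$ with $g\neq h$, there is a *buyer arc* $(i,h,g)$ from $h$ to $g$, *owned* by $i$. Its *slack* is the utility she loses by moving from $\mu_i$ to $\mu_i-h+g$. We omit arcs of infinite slack.
- For each good $g$ there is a *floor arc* from $\bot$ to $g$, with slack $p_g-r_g$.

An arc is *tight* if its slack is zero. In terms of the *net values* $y_{ig}=w_{ig}-p_g$,
$$\operatorname{slack}(i,h,g)=y_{ih}-y_{ig}+c_i(\mu_i-h+g)-c_i(\mu_i).\tag{4}$$
By (F2), $p$ supports $\mu$ exactly when all slacks are nonnegative and every good with an unsold unit has a tight floor arc.

An *arborescence* is a set of arcs, one into each good and none into $\bot$, along which every good is reachable from $\bot$. If $p$ supports $\mu$ and the tight arcs contain an arborescence, then $p=p^*$. Indeed, induction along the arborescence shows that any other prices supporting $\mu$ are at least $p$.

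In this section we condition on $s$ and $r$. The first lemma is the in-degree argument of Hsu et al., carried over to our setting.

**LEMMA 4.1.** *Almost surely, the optimal allocation $\mu$ is unique and the tight arcs at $p^*$ form an arborescence $T$. If prices are written as affine functions of $w$ by making the arcs of $T$ tight, then the slack of every other arc has coefficient $\pm1$ on some weight.*

*Proof.* Distinct allocations use distinct sets of edges, so they tie with probability zero. Every good is reachable from $\bot$ by tight arcs, since otherwise we could lower the prices of all unreachable goods by a small common amount. So the tight arcs contain an arborescence $T$.

Solve for the prices along $T$. If $g\notin\mu_i$, then $w_{ig}$ occurs in a price only when $i$ owns the arc of $T$ into $g$. If $h\in\mu_i$, then $w_{ih}$ occurs only in prices of proper descendants of $h$. Now take an arc outside $T$.

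- If it is the floor arc of $g$, its slack has coefficient $1$ on $w_{jg}$, where $j$ owns the arc of $T$ into $g$.
- If it is $(i,h,g)$, where $g\ne\bot$ and $i$ does not own the arc of $T$ into $g$, its slack has coefficient $-1$ on $w_{ig}$.
- Otherwise it is $(i,h,g)$, and either $T$ contains some $(i,h',g)$, or $g=\bot$ and we put $h'=\bot$. The slack is $y_{ih}-y_{ih'}$ plus a constant. One of $h,h'$ is a good that is not an ancestor of the other, and $i$'s weight for that good has coefficient $\pm1$.

There are finitely many choices of $\mu$, $T$ and the arc. Hence almost surely no arc outside $T$ is tight. ∎

Deleting $\bot$ from $T$ leaves the *swap forest*, whose components are the *swap trees*. A good is a *floor good* if its arc in $T$ is its floor arc. Every other good is sold out and priced above its reserve.

**LEMMA 4.2.** *Suppose all densities are at most $\varphi$. With probability at least $1-2\varphi\gamma\Delta k(k+1)$, every arc outside $T$ has slack at least $\gamma$ at $p^*$.*

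*Proof.* Fix an edge $e$ and all weights except $w_e$. Each of the $k+1$ quantities $W(s)$ and $W(s+e_g)$ has the form $\max\{a,b+w_e\}$, so it has at most one kink. With the stated probability, every weight is farther than $\gamma$ from all of its kinks.

Now vary any single weight by at most $\gamma$ in either direction. The allocation $\mu$ stays optimal, and by (F3) the minimal prices vary affinely. So each slack is affine and nonnegative on this interval. Near the original weights, $p^*$ is given by the equations of $T$. By Lemma 4.1, an arc outside $T$ therefore has slope $\pm1$ for a suitable weight. Its slack at the midpoint of the interval is at least $\gamma$. ∎

Next we describe the indifferences of one buyer. Let $u$ be her utility at some prices, and let $B$ be a demanded bundle. Suppose that, among her arcs for $B$, no tight arc enters $\bot$, at most one tight arc enters each good, and all other arcs have slack at least $\gamma>0$.

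For $h\in B$, the *class* $C_h$ consists of $h$ and the heads of her tight arcs out of $h$. We call $h$ its *representative*. The *null class* $C_\bot$ consists of the heads of her tight arcs out of $\bot$. All these sets are disjoint. A bundle $A$ is *near-optimal* if $u(A)>u(B)-\gamma$.

**LEMMA 4.3.**

*(a) A near-optimal bundle contains exactly one member of each class $C_h$, $h\in B$. Its other goods lie in $C_\bot$.*

*(b) None of the following lowers the utility of a near-optimal bundle: replacing its member of a class $C_h$, $h\in B$, by another member; removing a good of $C_\bot$; adding a good of $C_\bot$ when it contains none.*

*(c) Any other choice of representatives gives a demanded bundle. Its tight arcs run exactly from each representative to the rest of its class, and from $\bot$ to $C_\bot$.*

*Proof.* (a) Raise or lower all prices in $C_h$ by $\gamma$. Tight arcs stay tight and other slacks stay nonnegative, so $B$ is still demanded by (F2). Raising the prices shows that a bundle missing $C_h$ has utility at most $u(B)-\gamma$. Lowering them shows the same for a bundle with two or more members of $C_h$. For a good in no class, lower its price alone by $\gamma$.

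(b) Let $A$ be near-optimal. To bring in a good $g$, apply (1) to $A$ and a demanded bundle containing $g$. To remove $g\in C_\bot$, apply (1) to $A$ and $B$. The demanded bundle cannot gain from the exchange, so $A$ does not lose. The new bundle is then near-optimal, and (a) forces the exchange to be the stated one.

(c) By (b), changing representatives in $B$, or in $B+g$ for $g\in C_\bot$, gives a demanded bundle. So the listed arcs are tight. By (a), no others are. ∎

We call an edge $(i,g)$ *active* if $g$ lies in one of $i$'s classes, including the null class. By (F1), active edges have $y_{ig}\ge0$. A floor good has at most $s_g$ active edges, and every other good has exactly $s_g+1$.

## 5. SWAP TREES ARE SMALL

**THEOREM 5.1.** *Under either noise model, with probability at least $1-\delta$ every swap tree has $O(M^2\log^2(k/\delta))$ goods. Here $M=(2K\Delta)^{O(\Delta^3)}$ under taste noise and $M=2\Delta^2\sigma^{-4}$ under market noise.*

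### 5.1 The probability of a configuration

A *configuration* is a triple $\kappa=(s,\mu,T)$ consisting of a supply vector, an allocation, and an arborescence in which every good with an unsold unit is a floor good. By Lemma 4.1, the market almost surely determines one configuration.

Let $Y_\kappa$ be the set of net value vectors at which the buyer arcs of $T$ are tight and all other buyer arcs have positive slack. By (4), on $Y_\kappa$ the net values in a null class are constant, and those within any other class differ by constants. As coordinates on $Y_\kappa$ we use the net values of the inactive edges and of one representative per non-null class. The resulting Lebesgue measure $dy$ does not depend on the choice of representatives.

**LEMMA 5.2.** *Let $\pi_g$ be the law of $r_g$ if $g$ is a floor good of $\kappa$, and the measure $\Pr[r_g<p]\,dp$ otherwise. Then*
$$\Pr[\kappa]=\Pr[s]\int_{Y_\kappa}\prod_g\Psi_g(y)\,dy,\qquad \Psi_g(y)=\int\prod_{i:\,g\in N_i}f_{ig}(y_{ig}+p)\,\pi_g(dp).\tag{5}$$
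*A configuration of positive probability is determined by its supplies and its buyers' classes.*

*Proof.* Fix $s$ and $r$. Up to a null event, $\kappa$ occurs exactly when $w_{ig}=y_{ig}+p_g$ on all edges, for some $y\in Y_\kappa$ and some $p$ with $p_g=r_g$ at floor goods and $p_g>r_g$ elsewhere.

Change variables from $w$ to the coordinates of $y$ and the prices of the non-floor goods. List the goods with parents before children. At a good with tree arc $(i,h,g)$, first replace $w_{ig}=p_g+y_{ih}+\text{const}$ by $p_g$. Then replace each remaining weight $w_{jg}=y_{jg}+p_g$ by $y_{jg}$. At a floor good only the second step is needed. This map is triangular with unit diagonal. Averaging over $r$ gives (5).

The classes determine $Y_\kappa$, by Lemma 4.3(c). Together with $s$, they determine the floor goods through the numbers of active edges. So they determine the event above, and distinct configurations are disjoint events. ∎

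### 5.2 Reversing a path

Fix a configuration $\kappa$ of positive probability. Take a directed path of goods $h_1\to\dots\to h_\ell$ in $T$, where $\ell\ge1$ and $h_1$ is not a floor good. Let $j_0$ own the arc into $h_1$, and let $j_t$ own the arc from $h_t$ to $h_{t+1}$.

Form $\mu'$ by giving $j_t$ the good $h_{t+1}$ in place of $h_t$, for $1\le t<\ell$. This is a change of representatives, so Lemma 4.3(c) describes the tight arcs of $\mu'$. If $\ell\ge2$, then $\mu'$ sells one unit too few of $h_1$ and one too many of $h_\ell$. To repair this we specify supplies $\hat s$, an allocation $\hat\mu$, a set $Z$ of goods to put on the floor, and a set $X$ of edges to make inactive.

- *Market noise.* Let $\hat s=s-e_{h_1}+e_{h_\ell}$, $\hat\mu=\mu'$, $Z=\{h_\ell\}$ and $X=\{(j_0,h_1)\}$.
- *Taste noise.* Let $\hat s=s$. If $\ell=1$, let $\hat\mu=\mu$ and $Z=\{h_1\}$. If $\ell\ge2$, let $b$ be the first buyer who holds $h_\ell$ in $\mu$; she exists because $h_\ell$ is sold out. Obtain $\hat\mu$ from $\mu'$ by emptying her bundle, and let $Z=N_b\cup\{h_1\}$. In both cases, $X$ consists of the edges at goods of $Z$ that $\hat\mu$ does not use.

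To obtain $\hat T$, start with the tight buyer arcs of $\mu'$ and delete each arc $(i,h,g)$ with $(i,g)\in X$. Then give floor arcs to $Z$ and to the old floor goods.

The triple $\hat\kappa=(\hat s,\hat\mu,\hat T)$ is a configuration. The allocation is feasible, and all its unsold units are at floor goods. Goods in $Z$ receive only their floor arcs. A path good $h_t\notin Z$ now has parent $h_{t+1}$. Every other good keeps its arc, except that $(j_t,h_t,g)$ becomes $(j_t,h_{t+1},g)$ for $1\le t<\ell$. Since $h_\ell\in Z$, following parents from a path good leads to $\bot$. From any other good, the old route is followed until it meets the path, $Z$ or $\bot$.

The next lemma is the heart of the proof. Its bounds do not depend on $\ell$.

**LEMMA 5.3.** *Under market noise, $\Pr[\kappa]\le\sigma^{-4}\Pr[\hat\kappa]$. Under taste noise, $\Pr[\kappa]\le K^{2\Delta(\Delta+1)}\Pr[\hat\kappa]$.*

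*Proof.* We use the representatives of $\mu'$ as coordinates on $Y_\kappa$.

*Market noise.* Let $e=(j_0,h_1)$. Lowering $y_e$ by any positive amount carries a point of $Y_\kappa$ into $Y_{\hat\kappa}$. Integrating over this new coordinate replaces the factor $f_e$ in (5) by $F_e\ge\sigma f_e$, evaluated at the same point.

The only measure $\pi_g$ that changes is $\pi_{h_\ell}$. For $\kappa$, it is at most Lebesgue measure on $[0,\infty)$. Prices above $1$ contribute nothing, because $h_\ell$ has an active edge and weights are at most $1$. For $\hat\kappa$, it is at least $\sigma$ times Lebesgue measure on $[0,1]$. Finally, $\Pr[\hat s]\ge\sigma^2\Pr[s]$. Together these comparisons give the factor $\sigma^4$.

*Taste noise.* Let $Y'$ be the projection of $Y_\kappa$ onto the edges outside $X$, with the remaining coordinates, and put
$$I=\int_{Y'}\ \prod_{g\notin Z}\Psi_g(y)\prod_{(i,g):\ g\in Z\cap\hat\mu_i}f_{ig}(y_{ig})\ dy.$$
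For $g\notin Z$, the factor $\Psi_g$ is the same in both configurations.

Take $y\in Y_\kappa$ and replace its entries on $X$ by arbitrary negative numbers. By (F1), no demanded bundle now uses $X$, while bundles avoiding $X$ keep their utilities. The new point therefore lies in $Y_{\hat\kappa}$. In $\hat\kappa$ the goods of $Z$ have price zero, so
$$\Pr[\hat\kappa]\ge I\prod_{e\in X}F_e(0)\ge K^{-|X|}I.$$

To bound $\Pr[\kappa]$, consider the factors $f_{ig}(y_{ig}+p_g)$ in (5) with $g\in Z$.

- An edge outside $X$ is active, so its factor is at most $Kf_{ig}(y_{ig})$.
- An inactive edge in $X$ has its own coordinate, and its factor integrates to at most $1$.
- An active edge in $X$ has $y_{ig}\ge0$, and its factor is at most $Ke^{-y_{ig}}e^{-p_g}$.

A non-floor good $g\in Z$ of $\kappa$ has $s_g+1$ active edges, of which $\hat\mu$ uses at most $s_g$. It therefore receives a factor $e^{-p_g}$, and the integral over $p_g\ge 0$ is at most $1$. The only other coordinates in $X$ are the representatives of $b$. Each is nonnegative and carries a factor $e^{-y}$, so each integrates to at most $1$.

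Hence $\Pr[\kappa]\le K^{\Delta|Z|}I$. The claim follows from $|X|\le\Delta|Z|$ and $|Z|\le\Delta+1$. ∎

### 5.3 Counting ancestors and descendants

The *depth* of a good is the number of goods on its path from $\bot$, including itself. A *stem* is a set $S$ of arcs that forms an arborescence on $\bot$ and some nonempty set $A$ of goods. Let $\operatorname{desc}(A)$ be the set of descendants of $A$ in $T$, including $A$.

**LEMMA 5.4.** *With $M$ as in Theorem 5.1:*

*(a) $\Pr[\operatorname{depth}(g)>L]\le M\Pr[\operatorname{depth}(g)=L]$ for every good $g$ and every integer $L\ge1$;*

*(b) $\mathbb E\big[\,|\operatorname{desc}(A)|\cdot\mathbf 1\{S\subseteq T\}\big]\le M|A|\Pr[S\subseteq T]$ for every stem $S$ on $A$.*

*Proof.* In each part we apply the map $\kappa\mapsto\hat\kappa$, bound the number of preimages, and use Lemma 5.3.

We first note what is needed to recover $\kappa$ from $\hat\kappa$. Under market noise, the deleted arc into $h_1$ suffices. The good $h_\ell$ is the new root of the tree of $h_1$, so we can find the path and undo the reversal. Under taste noise, suppose that $Z$ is known. The classes of $\kappa$ and $\hat\kappa$ differ only for the at most $\Delta(\Delta+1)$ buyers interested in $Z$. Each has at most $(\Delta+2)^\Delta$ possible systems of classes. By Lemma 5.2, there are at most $J=(\Delta+2)^{\Delta^2(\Delta+1)}$ possibilities for $\kappa$.

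(a) Suppose $g$ has depth greater than $L$. Let $h$ be the $L$th good on the way from $g$ to $\bot$, counting $g$ as the first. Apply the map to the path consisting of $h$ alone. In $\hat\kappa$, the good $g$ has depth $L$ and its root is $h$. So there are at most $\Delta^2$ preimages under market noise and at most $J$ under taste noise.

(b) The goods of $A$ contribute $|A|\Pr[S\subseteq T]$. Now consider a pair $(\kappa,h)$ with $S\subseteq T$ and $h\in\operatorname{desc}(A)\setminus A$. Let $h_1\to\dots\to h_\ell=h$ be the part of the path to $h$ that lies outside $A$, and apply the map to it.

Under market noise, no arc of $S$ changes, so $S\subseteq\hat T$. The deleted arc has its tail in $A$, so there are at most $\Delta^2|A|$ choices for it. It determines both $\kappa$ and $h$.

Under taste noise, at most $\Delta^2|A|$ goods share an interested buyer with $A$, and we count these directly. For any other $h$, we have $\ell\ge2$ and $Z\cap A=\emptyset$, so again $S\subseteq\hat T$. Given $\hat\kappa$, there are at most $\Delta^4|A|$ choices for $(h_1,h_2)$. Following parents from $h_2$ in $\hat T$ runs along the reversed path and stops at a root in $N_b$. This leaves at most $\Delta$ choices for $b$, and then at most $\Delta$ for $h\in N_b$. Now $Z$ is known, so $\hat\kappa$ arises from at most $\Delta^6J|A|$ pairs $(\kappa,h)$. ∎

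*Proof of Theorem 5.1.* Let $q=\lceil\ln(2k/\delta)\rceil$ and $L=\lceil(M+1)q\rceil$. By Lemma 5.4(a), each step multiplies the tail probability of the depth by at most $M/(M+1)$. So any given good has depth greater than $L$ with probability at most $e^{-q}$.

Fix a good $g$. Let $U_t$ count the tuples $(g_1,\dots,g_t)$ with $g_1=g$ whose entries all lie in the tree of $g$ and have depth at most $L$. For a fixed tuple, the event that it is counted is a disjoint union of events $\{S\subseteq T\}$, where $S$ is the union of the paths from $\bot$ to its entries. Such a stem has at most $tL$ goods, and its descendants are exactly the tree of $g$. Lemma 5.4(b) therefore gives
$$\mathbb E[U_{t+1}]\le MtL\cdot\mathbb E[U_t],\qquad\text{and so}\qquad \mathbb E[U_{q+1}]\le(MqL)^q.$$
When all depths are at most $L$, $U_{q+1}$ is the $q$th power of the size of the tree. By Markov's inequality, the probability that all depths are at most $L$ and this size exceeds $eMqL$ is at most $e^{-q}$. A union bound over goods gives total failure probability at most $2ke^{-q}\le\delta$. ∎

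## 6. CONVERGENCE OF TÂTONNEMENT

The rest of the argument is deterministic. Given an integer $m$ and numbers $H\ge\gamma>0$, put
$$\beta=\frac1{2\Delta m},\qquad R_0=\frac{\gamma}{8\Delta m}.$$
The schedule has two phases.

- **Phase I.** Use markdown $\beta$. For $R=H,H/2,H/4,\dots$, as long as $R>R_0$, run an *epoch* of $\lceil32\Delta^2\beta^{-2}\ln(6k)\rceil$ rounds with step size $\varepsilon=\beta R/(16\Delta^2\ln(6k))$.
- **Phase II.** From then on, use no markdown and step size $\varepsilon=R_0/(2\Delta m)$.

The first phase draws the prices toward $p^*$. The second moves them just far enough away to remove the indifferences.

**THEOREM 6.1.** *Consider a gross substitutes market of maximum degree $\Delta$. Suppose that the tight arcs at $p^*$ form an arborescence whose swap trees have at most $m$ goods, that all other arcs have slack at least $\gamma$, and that $\|p^*-r\|_\infty\le H$. Suppose also that every buyer has a unique demanded bundle at each posted price vector. Then this schedule comes to rest at coordinating prices within*
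$$O\big(\Delta^4m^2\log k\,\log(2H\Delta m/\gamma)+\Delta^2m^3\big)$$
*rounds.*

### 6.1 Approaching the minimal prices

We need a comparative statics property of gross substitutes, in a form that allows ties.

**LEMMA 6.2.** *Suppose a buyer demands $B$ at $p$ and $B'$ at $p'$. Let $z=p-p'$ and $A=\{g:z_g>\theta\}$, where $\theta\ge0$. Then $|B\cap A|\le|B'\cap A|$.*

*Proof.* Among the bundles demanded at any given prices, one that maximizes $z(\cdot)$ also maximizes the number of goods in $A$. Otherwise it would cease to be demanded after a tiny common price cut on $A$. By (F2), a single move would then give a bundle demanded at the original prices with one more good in $A$. That move brings in a good of $A$ in exchange for $\bot$ or a good outside $A$. It therefore increases $z(\cdot)$, a contradiction. Symmetrically, a demanded bundle that minimizes $z(\cdot)$ minimizes the number of goods in $A$.

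Now move the prices along the segment from $p$ to $p'$. Demand is constant between finitely many breakpoints, among which we include the endpoints. The bundles demanded just before a breakpoint minimize $z(\cdot)$ over the demand set at the breakpoint. Those demanded just after it maximize $z(\cdot)$. So the number of goods in $A$ never decreases. ∎

From now on $z=p-p^*$. Let $d_g=x_g-s_g-\beta$, and note that $|d_g|\le2\Delta$.

**LEMMA 6.3.** *Let $p\ge r$ and $\theta\ge0$. If $A=\{g:z_g>\theta\}$, then $d(A)\le-\beta|A|$. If $A=\{g:z_g<-\theta\}$, then $d(A)\ge\beta|A|$.*

*Proof.* In the first case, compare each buyer's demand with $\mu_i$. Lemma 6.2 gives $x(A)\le s(A)$.

In the second case, every $g\in A$ has $p_g^*>p_g\ge r_g$, so it is sold out and is not a floor good. The set $A$ meets at least $|A|/m$ trees. For each of them, some buyer arc of $T$ enters $A$ from outside $A$. A buyer owns at most $\Delta$ arcs of $T$, so at least $|A|/(\Delta m)$ buyers own such an arc.

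Let each of these buyers make one such move from $\mu_i$, and let the others keep their bundles. All the resulting bundles are demanded at $p^*$, and together they contain at least $s(A)+2\beta|A|$ units from $A$. Lemma 6.2, applied from $p^*$ to $p$, shows that $x(A)$ is at least as large. ∎

**LEMMA 6.4.** *An epoch that starts with $\|z\|_\infty\le R$ ends with $\|z\|_\infty\le R/2$.*

*Proof.* Let $\lambda=2\ln(6k)/R$ and $\Phi=\sum_g\cosh(\lambda z_g)$. Integrate the inequalities of Lemma 6.3 against $\lambda\cosh(\lambda\theta)\,d\theta$ over $\theta\ge0$. This gives
$$\sum_g d_g\sinh(\lambda z_g)\le-\beta\sum_g|\sinh(\lambda z_g)|\le-\beta(\Phi-k).$$
Since $p^*\ge r$, taking the maximum with $r_g$ in (2) cannot increase $|z_g|$. Also,
$$\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a\qquad\text{for }|b|\le1/2.$$
Put $\rho=\beta^2/(16\Delta^2)$, so that $\lambda\varepsilon\beta=2\rho$ and $(2\Delta\lambda\varepsilon)^2=\rho$. After one round the potential is at most
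$$\Phi-2\rho(\Phi-k)+\rho\Phi=(1-\rho)\Phi+2\rho k.$$
Initially $\Phi\le k(6k)^2$, and the epoch has at least $2\ln(6k)/\rho$ rounds. It therefore ends with $\Phi\le3k$, which implies $\lambda\|z\|_\infty\le\ln(6k)$. ∎

### 6.2 Removing the indifferences

**LEMMA 6.5.** *Under the hypotheses of Theorem 6.1, if Phase II starts with $\|z\|_\infty\le R_0$, then it comes to rest at coordinating prices within $11\Delta^2m^3$ rounds.*

*Proof.* Let $\zeta=R_0/m$, so that $\varepsilon=\zeta/(2\Delta)$. Let $z^\circ_g$ be $\zeta$ times the number of buyer arcs on the path from $\bot$ to $g$. Thus $0\le z_g^\circ\le R_0$. For each swap tree $Q$, define
$$V_Q=\sum_{g\in Q}(z_g-z_g^\circ)^2.$$
Initially $V_Q\le4mR_0^2$. We first show that these potentials never increase.

As long as this bound holds for every tree, $\|z\|_\infty\le3mR_0<\gamma/\Delta$. Each buyer's demanded bundle is then near-optimal at $p^*$. By Lemma 4.3(a), it differs from $\mu_i$ along a set of arcs of $T$, which we call *used*. By Lemma 4.3(b), undoing a used arc $(i,h,g)$ costs nothing at $p^*$. Since the bundle is demanded at $p$, we get
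$$z_g\le z_h\quad\text{for every used arc }(i,h,g),\tag{6}$$
where $z_\bot=0$.

Let $x_g^*$ be the number of units of $g$ sold in $\mu$, and let $n_Q$ be the number of used arcs with head in $Q$. The vector $x-x^*$ is the sum of $e_g-e_h$ over the used arcs, with $e_\bot=0$. Hence
$$\sum_{g\in Q}(x_g-x_g^*)(z_g-z_g^\circ)\le-\zeta n_Q,\qquad \sum_{g\in Q}(x_g-x^*_g)^2\le2\Delta n_Q.$$

The updated value of $z_g$ is at least as close to $z_g^\circ$ as is $\tilde z_g=z_g+\varepsilon(x_g-x_g^*)$. For a non-floor good, this holds because $s_g=x_g^*$ and $p_g^*+z^\circ_g\ge r_g$. For a floor good, $z_g^\circ=0$ and the updated value lies in $[0,\max\{0,\tilde z_g\}]$. So in each round $V_Q$ falls by at least
$$(2\varepsilon\zeta-2\Delta\varepsilon^2)\,n_Q=\varepsilon\zeta n_Q.$$
The bound on $V_Q$ therefore persists. Moreover, over the whole phase, arcs into $Q$ are used at most $4mR_0^2/(\varepsilon\zeta)=8\Delta m^3$ times.

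No used arc enters a floor good, so $x_g\le x_g^*$ for such goods. If $\mu$ leaves a unit of $g$ unsold, its price thus falls by at least $\varepsilon$ per round until it reaches $r_g$, where it stays. This takes at most $2\Delta m$ rounds.

Group trees into *blocks*: two trees share a block when the same buyer owns the arcs into their roots, and a tree rooted at a floor good is a block by itself. A block has at most $\Delta$ trees, so it uses an arc in at most $8\Delta^2m^3$ rounds. Consider the first round, after the initial $2\Delta m$, in which it uses none. Its prices do not change in that round.

In that round, every buyer arc $(i,h,g)$ of the block has $z_g>z_h$. To see this, note that $i$'s bundle contains $h$ if $h\neq\bot$, and contains no good of her null class if $h=\bot$. By Lemma 4.3(b), following the arc costs her nothing at $p^*$. If $z_g\le z_h$, she would have a second demanded bundle at $p$, contrary to our hypothesis.

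By (6), the block never uses an arc again, and its prices never change again. This happens for every block within $2\Delta m+8\Delta^2m^3+1$ rounds. From then on each buyer demands only $\mu_i$, and goods with unsold units are at their reserve prices. ∎

*Proof of Theorem 6.1.* Phase I has $O(\log(2H\Delta m/\gamma))$ epochs of $O(\Delta^4m^2\log k)$ rounds each. By Lemma 6.4, it ends with $\|z\|_\infty\le R_0$. Now apply Lemma 6.5. ∎

*Proof of Theorem 2.4.* All densities are at most $\varphi$, where $\varphi=K$ under taste noise and $\varphi=1/\sigma$ under market noise. We choose the parameters of the schedule as follows.

- Take $m=O(M^2\log^2(k/\delta))$ from Theorem 5.1, with failure probability $\delta/3$.
- Take $\gamma=\delta/(6\varphi\Delta k(k+1))$, so that Lemma 4.2 fails with probability at most $\delta/3$.
- Take $H=\ln(3K\Delta k/\delta)$ under taste noise and $H=1$ under market noise. Then all weights are at most $H$, except with probability at most $\delta/3$. Every non-floor good has an active edge, so (F1) gives $\|p^*-r\|_\infty\le H$.

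Given $r$, all prices that the schedule can ever produce lie in a countable set that does not depend on the weights. At each fixed price vector, two distinct bundles of finite value tie with probability zero. So almost surely no buyer is indifferent at any posted prices.

With Lemma 4.1, all hypotheses of Theorem 6.1 now hold with probability at least $1-\delta$. Substituting $m$, $\gamma$ and $H$ gives both bounds. ∎

## 7. OPEN QUESTIONS

Under taste noise, the number of rounds needed lies between order $\log k$ and order $\log^6k$. What is the right exponent? Our bound in that model is also exponential in a power of $\Delta$. Is it polynomial in the number of buyers per good, when each buyer considers only a few goods? Finally, our sellers follow a common schedule. Can each seller instead choose her step sizes from her own sales history, without a shared clock?
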